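\documentclass{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Rg}{\mathcal R\! g}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{A Note on Warm-up and the Regret of Soft-max Policy Gradients\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walton \cite{W20} showed that the soft-max policy gradient o.d.e.\ has logarithmic regret in bandit problems. He suggested that the stochastic algorithm should have regret $(\log T)^{1+\epsilon}$ if its learning rate decreases slowly, with time or with the state. We answer the corresponding question in reinforcement learning. The algorithm is tabular REINFORCE on a finite Markov decision process, with no regularizer or bonus and without the exploring starts assumed in \cite{AKLM,Mei20,Zhang}.

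A learning rate that depends on the horizon $T$ and increases as an action's weight falls gives regret $O(\log T)$ on every such process. For learning rates that are scheduled in time, and problems with unique optimal actions, the best possible order is exactly $\log T\log\log T$. It is attained by a warm-up schedule. Both the warm-up and knowledge of $T$ are necessary for this. On one problem with three states, every non-increasing schedule has regret at least $(\log T)^{2-o(1)}$, and every schedule that does not depend on $T$ has regret $T^{1-o(1)}$ along a subsequence.
\end{abstract}

\noindent\hrulefill

\head{Markov decision processes.}
There are $S$ states and $N\ge2$ actions. An episode starts from a state $s_0$ with distribution $\rho$, which may be a point mass. At step $h=0,1,\dots$ an action $a_h$ is taken. A reward $r_h$, together with either the next state or the end of the episode, is then drawn from a law that depends only on $(s_h,a_h)$. States that no policy can reach are discarded. We fix $\gamma\in(0,1]$ and assume that, from any state and under any policy,
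\[
\sum_h\gamma^h\le H,\qquad G_h:=\sum_{k\ge h}\gamma^{k-h}r_k\in[0,1],
\]
where the sums run over the steps of the episode. After scaling rewards, this covers finite-horizon problems ($\gamma=1$, with the step number as part of the state) and discounted problems ($H=1/(1-\gamma)$).

A policy plays action $a$ in state $s$ with probability $p_{sa}$. Write $V$ and $Q$ for its value functions and $A(s,a)=Q(s,a)-V(s)$. Let $d_s(s')$ be the expected discounted number of visits to $s'$ starting from $s$, and let $d=\sum_s\rho(s)d_s$. Stars refer to a fixed deterministic optimal policy $a^\star(\cdot)$. Put $\Delta_{sa}=V^\star(s)-Q^\star(s,a)$, and call $(s,a)$ \emph{suboptimal} if $\Delta_{sa}>0$. We assume that some pair is suboptimal and let $\Delta$ be the smallest positive gap. The performance difference lemma \cite{KL} gives the two identities
\begin{equation}\label{pd}
V^\star(s)-V(s)=\sum_{s',a}d_s(s')\,p_{s'a}\Delta_{s'a}=\sum_{s'}d^\star_s(s')\,A(s',a^\star(s')).
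\end{equation}

\head{Soft-max policy gradient.}
Let $p_{sa}=e^{w_{sa}}/Z_s$ with $Z_s=\sum_be^{w_{sb}}$. All weights start at zero. After each episode, REINFORCE \cite{Williams} makes the update
\begin{equation}\label{update}
w_{sa}\leftarrow w_{sa}+\alpha\,g_{sa},\qquad
g_{sa}=\sum_h\gamma^h\,\mathbf 1\{s_h=s\}\,(G_h-B_s)\,\big(\mathbf 1\{a_h=a\}-p_{sa}\big).
\end{equation}
Here $\alpha$ is the learning rate and $B_s\in[0,1]$ is any baseline chosen before the episode. We write $w(t)$ for the weights used in episode $t=1,2,\dots$, and $\E_t$ for expectation given the earlier episodes. Directly from \eqref{update},
\begin{equation}\label{facts}
\sum_ag_{sa}=0,\quad |g_{sa}|\le H,\quad
\E_tg_{sa}=d(s)p_{sa}A(s,a),\quad
\E_t|g_{sa}|\le2d(s)p_{sa}(1-p_{sa}).
\end{equation}
A \emph{schedule} is a deterministic sequence $\alpha_1,\alpha_2,\dots$ in $(0,1]$, with $\alpha_t$ applied to every weight in episode $t$. For a schedule we put
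\[
m_t=\sum_{j<t}\alpha_j .
\]

\head{Regret.}
Let $rg(t)=\sum_s\rho(s)(V^\star(s)-V(s))$, evaluated at the policy of episode $t$. The regret is
\[
\Rg(T)=\E\sum_{t=1}^Trg(t).
\]

\head{O.d.e.}
The mean of the update \eqref{update} gives the differential equation
\begin{equation}\label{ode}
\dot w_{sa}=d(s)p_{sa}A(s,a),\qquad w(0)=0 .
\end{equation}
The note \cite{W20} treats soft-max alongside a second algorithm, SAMBA, whose o.d.e.\ has the form $\dot x=-\Delta x^2$. We use the fact that the two equations are the same up to a change of clock. If $x_{sa}=e^{w_{sa}}$ and $\Lambda_s(\tau)=\int_0^\tau d(s)/Z_s$, then \eqref{ode} says that $\dot x_{sa}=A(s,a)x_{sa}^2\dot\Lambda_s$, that is,
\begin{equation}\label{samba}
\frac{d}{d\tau}\,\frac1{x_{sa}}=-A(s,a)\,\dot\Lambda_s .
\end{equation}

\begin{lemma}\label{lem:ode}
Along \eqref{ode}, $w_{sa}\to-\infty$ for every suboptimal pair $(s,a)$.
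\end{lemma}

\begin{proof}
Since $|A|\le1$, \eqref{samba} gives $1/x_{sa}\le1+\Lambda_s$. Suppose that $\int_0^\infty d(s)=\infty$. If $\Lambda_s$ were bounded, the weights at $s$ would be bounded below. They sum to zero, so $Z_s$ would be bounded, and then $\Lambda_s$ could not be. Hence $\Lambda_s\to\infty$, and for every $a$,
\[
\int_0^\tau d(s)p_{sa}=\int_0^\tau x_{sa}\dot\Lambda_s\ge\log(1+\Lambda_s(\tau))\to\infty .
\]
Now $d(s')\ge\rho(s')$ and $d(s')\ge\gamma\,d(s)p_{sa}\Prob(s'\mid s,a)$. By induction along paths from the support of $\rho$, we get $\Lambda_s\to\infty$ at every state.

The policy gradient theorem gives $\partial V(s')/\partial w_{sa}=d_{s'}(s)p_{sa}A(s,a)$. Its product with $\dot w_{sa}$ is non-negative. So every $V(s')$ is non-decreasing, and every $A(s,a)$ has a limit. No limit is positive, since \eqref{samba} would then make $1/x_{sa}$ negative. By the second identity in \eqref{pd}, $V\to V^\star$. Thus $A(s,a)\to-\Delta_{sa}$, and \eqref{samba} gives $1/x_{sa}\to\infty$ whenever $\Delta_{sa}>0$.
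\end{proof}

\noindent The monotonicity of $V$ is taken from \cite{AKLM}, where convergence is proved when $\rho(s)>0$ for all $s$. The next lemma is a standard tracking estimate of the o.d.e.\ method \cite{Borkar}.

\begin{lemma}\label{lem:track}
For each $u>0$ there are $\tau_0>0$ and $c_0\in(0,1]$, depending only on $u$ and the decision process, with the following property. Take any schedule for which $t_0=\min\{t:m_t\ge\tau_0\}$ is finite and $\bar\alpha:=\max_{j<t_0}\alpha_j\le c_0$. With probability at least $1-2SNe^{-c_0/\bar\alpha}$, we have $w_{sa}(t_0)\le-u$ for all suboptimal $(s,a)$.
\end{lemma}

\begin{proof}
Let $\bar w$ solve \eqref{ode}. Choose $\tau_0$ so that its suboptimal weights are at most $-u-1$ from time $\tau_0$ on. For $t\le t_0$, both $w(t)$ and $\bar w(m_t)$ lie in the box $\|w\|_\infty\le H(\tau_0+1)$. The vector field $F$ of \eqref{ode} is smooth and bounded by $H$. Let $L$ be its Lipschitz constant on this box. By the maximal Azuma--Hoeffding inequality,
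\[
\max_{t\le t_0}\Big\|\sum_{j<t}\alpha_j\big(g(j)-F(w(j))\big)\Big\|_\infty\le\epsilon
\]
except with probability $2SN\exp\big(-\epsilon^2/(8H^2\bar\alpha(\tau_0+1))\big)$. On this event, $e_t=\|w(t)-\bar w(m_t)\|_\infty$ satisfies $e_t\le\epsilon+LH\bar\alpha(\tau_0+1)+L\sum_{j<t}\alpha_je_j$. Gronwall's inequality gives
\[
e_{t_0}\le\big(\epsilon+LH\bar\alpha(\tau_0+1)\big)e^{L(\tau_0+1)}.
\]
Choosing first $\epsilon$ and then $c_0$ small makes this at most $1$ and gives the stated probability.
\end{proof}

\head{Two martingale bounds.}
Write $w^-=\max\{-w,0\}$. Part (b) below adapts an estimate of Lattimore \cite{L26b}.

\begin{lemma}\label{lem:mart}
(a) Let $X_j$ be adapted, with $|X_j|\le b$ and $\E_jX_j\le-\kappa\,\E_j|X_j|$ for some $\kappa\in(0,1]$. Then
\[
\Prob\Big(\sum_{j\le n}X_j\ge x\text{ for some }n\Big)\le e^{-\kappa x/b}.
\]
(b) Suppose that $\max_aw_{sa}\ge0$ at all times, and that all learning rates in episode $j$ are at most a deterministic $\alpha_j\le1/H$. Then $\E\,w_{sa}(\sigma)^-\le\log(2+4Hm_t)$ for every stopping time $\sigma\le t$.
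\end{lemma}

\begin{proof}
(a) With $\lambda=\kappa/b$ we have $e^{\lambda X_j}\le1+\lambda X_j+\lambda^2b|X_j|$. So $\exp(\lambda\sum_jX_j)$ is a supermartingale, and the maximal inequality applies.

(b) We have $p_{sa}\le e^{w_{sa}}$. By \eqref{facts}, the expected increment of $e^{-w_{sa}}$ is at most $e^{-w_{sa}}\cdot2\alpha_j\E_j|g_{sa}|\le4H\alpha_j$. Now use optional stopping, $e^{w^-}\le1+e^{-w}$ and Jensen's inequality.
\end{proof}

\head{Regret bound.}
As in \cite{W20,DW20}, we first give each action a learning rate that depends on the state of the algorithm. In those papers the rate falls as the action becomes rare. We let it rise. For a parameter $K$, the weight $w_{sa}$ is updated with rate $\alpha(w_{sa})$, where
\begin{equation}\label{staterate}
\alpha(w)=\frac1{K\big(1+\min\{1,e^{w+K}\}\log T\big)} .
\end{equation}

\begin{theorem}\label{thm:state}
For every finite Markov decision process as above there is a $K_0$ such that, for all $K\ge K_0$ and $T\ge3$, the learning rate \eqref{staterate} gives
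\[
\Rg(T)\le3SNK^2\log T .
\]
\end{theorem}

\begin{proof}
Choose $u>0$ with $HNe^{1-u}\le\Delta/4$, and take $\tau_0,c_0$ from Lemma \ref{lem:track}. Assume that
\[
K\ge\max\{u,\ H(\tau_0+1),\ 1/c_0,\ 16H/\Delta\}.
\]
Our Lyapunov function is $\psi(w)=\int_0^wdv/\alpha(v)$. It is increasing and convex, and $\log\psi'$ is $1$-Lipschitz. A weight moves by at most $H/K$ per episode. So the increment $X_{sa}$ of $\psi(w_{sa})$ satisfies
\begin{equation}\label{psi}
g_{sa}\le X_{sa}\le g_{sa}+\frac{2H}{K}|g_{sa}| .
\end{equation}
The left inequality gives $\sum_a\psi(w_{sa})\ge0$. Hence $\max_aw_{sa}\ge0$ at all times.

Let $\bar\alpha=1/(K(1+\log T))$, and define $t_0$ as in Lemma \ref{lem:track} for the constant schedule $\bar\alpha$. No weight can fall below $-K$ by episode $t_0$, so until then the algorithm follows this schedule. Therefore all suboptimal weights are at most $-u$ at $t_0$, except with probability $2SN/T$. If this fails, put $\sigma=t_0$. Otherwise let $\sigma$ be the first later time at which a suboptimal weight exceeds $1-u$.

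For $t_0\le t<\sigma$, each suboptimal action has probability at most $e^{1-u}$. By \eqref{pd}, $V^\star(s)-V(s)\le\Delta/4$ at every state. So $A(s,a)\le-\frac34\Delta_{sa}$ for suboptimal pairs. For these pairs, \eqref{facts} and \eqref{psi} give
\begin{equation}\label{drift1}
\E_tX_{sa}\le-\tfrac12d(s)p_{sa}\Delta_{sa},\qquad \E_t|X_{sa}|\le4d(s)p_{sa},\qquad |X_{sa}|\le2H .
\end{equation}
For $w_{sa}$ to exceed $1-u$, the value $\psi(w_{sa})$ must rise by at least $\psi(1-u)-\psi(-u)=1/\bar\alpha\ge K\log T$. By Lemma \ref{lem:mart}(a) with $\kappa=\Delta/8$ and $b=2H$, this happens by time $\sigma$ with probability at most $1/T$. Thus $\Prob(\sigma<\infty)\le3SN/T$.

Suppose $t_0\le T$, and let $\sigma'=\min\{\sigma,T+1\}$. By \eqref{pd} and \eqref{drift1},
\[
\E\sum_{t_0\le t<\sigma'}rg(t)\le2\sum_{(s,a):\,\Delta_{sa}>0}\E\,\psi(w_{sa}(\sigma'))^- .
\]
Integrating \eqref{staterate} shows that $\psi(w)^-\le Kw^-+K(K+1)\log T$. Lemma \ref{lem:mart}(b) with $\alpha_j=1/K$ gives $\E\,w_{sa}(\sigma')^-\le\log(2+T)\le2\log T$. Altogether,
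\[
\Rg(T)\le t_0+3SN+2SNK(K+3)\log T ,
\]
and this is trivially true if $t_0>T$. Since $t_0\le2+\tau_0K(1+\log T)$, the theorem follows for large $K$.
\end{proof}

\noindent Optimal actions need not be unique here. The tuning can also be removed. Restart the algorithm with horizons $T_k=2^{2^k}$, as in \cite{BK}, and with parameters $K_k$ that increase to infinity. Only finitely many runs have $K_k<K_0$, and the numbers $\log T_k$ grow geometrically. So for any prescribed $\omega(T)\to\infty$, a single algorithm has regret $O(\omega(T)\log T)$ on every finite Markov decision process. In particular $(\log T)^{1+\epsilon}$ is attainable. Denisov and Walton \cite{DW20} proved a bound of this form for SAMBA in bandit problems, and proposed reinforcement learning as the next step.

For comparison, \cite{Zhang} proves regret $\tilde O(T^{5/6})$ for REINFORCE with a log-barrier and exploring starts. Almost sure convergence at any constant learning rate is shown in \cite{Mei24} for bandits and in \cite{Rob} for finite horizons. Logarithmic and polylogarithmic bounds are known for algorithms that explore through bonuses \cite{SJ,DWZ}.

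The proof above also applies to the constant rate $\bar\alpha$, with $\psi(w)=w/\bar\alpha$. It then gives $\Rg(T)=O((\log T)^2)$ on every finite Markov decision process. Lattimore \cite{L26a,L26b} obtained this order for bandits, with explicit constants.

\noindent\hrulefill

\head{A learning rate that depends only on time.}
We now turn to schedules, starting with a heuristic. By episode $t$, the optimal action leads the others by about $\log t$ in weight. Noise undoes this lead with probability about $\exp(-c\log t/\alpha_t)$. To keep this below $1/T$ we need $\alpha_t$ of order at most $\log t/\log T$. The regret of the o.d.e.\ is then $\sum_t1/m_t$, which has order $\log T\log\log T$. So we put
\begin{equation}\label{warm}
\ell=\log T\log\log T,\qquad \alpha_t=\frac{\eta}{\log T}\,\log\Big(1+\frac t\ell\Big).
\end{equation}
This schedule rises linearly at first and logarithmically afterwards. Let $\mathcal S_\star=\{s:d^\star(s)>0\}$ be the set of states that the optimal policy visits.

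\begin{theorem}\label{thm:time}
Suppose that each state of $\mathcal S_\star$ has a unique optimal action, and fix $0<\eta\le\Delta/(400H)$. For all sufficiently large $T$, the schedule \eqref{warm} gives
\[
\Rg(T)\le\frac{5SN}{\eta}\,\log T\log\log T .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: drift near the optimum.}
For $s\in\mathcal S_\star$, write $a^\star=a^\star(s)$ and $q_s=1-p_{sa^\star}$. If $q_s\le\epsilon$ on $\mathcal S_\star$, then $d(s)\ge\sum_h\gamma^h(1-\epsilon)^h\Prob^\star(s_h=s)$, and the right side tends to $d^\star(s)$ as $\epsilon\to0$. So we can fix $\epsilon\le\Delta/(2H)$ such that this condition implies
\begin{equation}\label{occ}
d(s)p_{sa^\star}\ge d^\star(s)/2,\qquad s\in\mathcal S_\star .
\end{equation}
Choose $u$ with $2Ne^{-u}\le\epsilon$. Call the weights \emph{good} if every lead $z=w_{sa^\star}-w_{sb}$, for $s\in\mathcal S_\star$ and $b\ne a^\star$, is at least $u-\log2$.

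For good weights, $A(s,a^\star)\le q_s\le\epsilon$ on $\mathcal S_\star$. By the second identity in \eqref{pd}, $V^\star-V\le\Delta/2$ on $\mathcal S_\star$. The optimal policy never leaves $\mathcal S_\star$, so $Q(s,a^\star)\ge V^\star(s)-\Delta/2$, while $Q(s,b)\le V^\star(s)-\Delta$. Hence $A(s,a^\star)\ge q_s\Delta/2$ and $A(s,b)\le0$. For $Y=g_{sa^\star}-g_{sb}$ this gives
\begin{equation}\label{drift2}
\E_tY\ge d(s)q_s\Delta/4,\qquad \E_t|Y|\le4d(s)q_s,\qquad|Y|\le2H .
\end{equation}
By \eqref{pd} and \eqref{occ}, we also have
\begin{equation}\label{rgdrift}
rg(t)\le2\sum_{s\in\mathcal S_\star}\E_tg_{sa^\star}.
\end{equation}

\emph{Step 2: the weights become good.}
Take $\tau_0$ and $t_0$ from Lemma \ref{lem:track}. For $2\le t\le\ell$, the rate $\alpha_t$ has order $t/(\ell\log T)$ and $m_t$ has order $t^2/(\ell\log T)$. So $t_0$ and $1/\alpha_{t_0}$ both have order $\sqrt{\ell\log T}$, which is $o(\ell)$ and grows faster than $\log T$. For large $T$, the event in Lemma \ref{lem:track} therefore fails with probability at most $2SN/T$. On that event every lead is at least $u$ at time $t_0$, because the weights at each state sum to zero. If the event fails, put $\sigma=t_0$. Otherwise let $\sigma$ be the first later time at which the weights are not good.

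\emph{Step 3: they stay good.}
Let $c_1=\Delta\min_{s\in\mathcal S_\star}d^\star(s)/32$. We compare each lead $z_t$ with the curve
\[
\beta_t=\log\big(e^u+c_1(m_t-m_{t_0})\big),\qquad t\ge t_0 .
\]
Let $X_t$ be the increment of $\beta_t-z_t$. Always $|X_t|\le3H\alpha_t$. If $t<\sigma$ and $z_t\le\beta_t$, then $e^{-\beta_t}\le p_{sb}/p_{sa^\star}\le2q_s$, and so by \eqref{occ},
\[
\beta_{t+1}-\beta_t\le c_1\alpha_te^{-\beta_t}\le\alpha_t\,d(s)q_s\Delta/8 .
\]
With \eqref{drift2}, this gives $\E_tX_t\le-(\Delta/40)\,\E_t|X_t|$ at such times. The schedule is increasing. So for each $t_0\le i\le t\le T$, Lemma \ref{lem:mart}(a) with $b=3H\alpha_t$ shows that
\[
\sum_{j=i}^tX_j\mathbf 1\{j<\sigma,\ z_j\le\beta_j\}\le\frac{360H\alpha_t\log T}{\Delta}
\]
except with probability $T^{-3}$. Thus these bounds hold for all leads and all $i,t$, except with probability $SN/T$.

Suppose that they hold, and let $t_0\le t\le T$ with $t<\sigma$. Summing increments from the last time $i\le t$ at which $z_i\ge\beta_i$, we find
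\[
\beta_{t+1}-z_{t+1}\le3H\alpha_t+\frac{360H\alpha_t\log T}\Delta\le\log\Big(1+\frac t\ell\Big).
\]
For $t\le\ell$ this gives $z_{t+1}\ge u-\log2$. For $t>\ell$, concavity of the schedule gives
\begin{equation}\label{mass}
m_{t+1}\ge\frac{t\alpha_t}2\ge\frac{\eta\log2}{2}\,\log\log T\cdot\frac t\ell .
\end{equation}
Since $m_{t_0}\le\tau_0+1$, for large $T$ we get $e^{\beta_{t+1}}\ge e^ut/\ell$, and again $z_{t+1}\ge u-\log2$. So the weights are good at time $t+1$. We conclude that $\Prob(\sigma\le T)\le3SN/T$.

\emph{Step 4: the regret.}
Fix $s\in\mathcal S_\star$ and let $\zeta_t=\E[w_{sa^\star}(t\wedge\sigma)-w_{sa^\star}(t_0)]$. We have $w_{sa^\star}=-\sum_{b\ne a^\star}w_{sb}$, and $w_{sa^\star}(t_0)\ge0$ when $\sigma>t_0$. So Lemma \ref{lem:mart}(b) gives $\zeta_t\le N\lambda_t$, where $\lambda_t=\log(2+4Hm_t)$. Since $1/\alpha_t$ is decreasing, summation by parts gives
\[
\E\sum_{t=t_0}^Tg_{sa^\star}(t)\mathbf 1\{t<\sigma\}
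=\sum_{t=t_0}^T\frac{\zeta_{t+1}-\zeta_t}{\alpha_t}
\le N\Big(\frac{\lambda_{t_0}}{\alpha_{t_0}}+\sum_{t=t_0}^T\frac{\lambda_{t+1}-\lambda_t}{\alpha_t}\Big)
\le N\Big(\frac{\lambda_{t_0}}{\alpha_{t_0}}+\sum_{t=t_0}^T\frac1{m_t}\Big).
\]
By Step 2, both $\lambda_{t_0}/\alpha_{t_0}$ and the part of the sum with $t\le\ell+1$ are $O(\sqrt{\ell\log T})=o(\ell)$. By the first inequality in \eqref{mass}, the rest of the sum is at most
\[
\frac{2\log T}\eta\sum_{\ell<t\le T}\frac1{t\log(1+t/\ell)}=(2+o(1))\frac\ell\eta .
\]
Now \eqref{rgdrift} gives $\Rg(T)\le t_0+3SN+(4+o(1))SN\ell/\eta$, which proves the theorem.
\end{proof}

\noindent With $\eta=\Delta/(400H)$, the leading constant is $O(SNH/\Delta)$. It does not involve visitation probabilities. Reading the regret from the drift of the optimal weight follows the bandit analyses in \cite{Baudry,L26a}. Lattimore \cite{L26b} also suggested, without a bound, that an increasing learning rate could help in bandit problems.

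\noindent\hrulefill

\head{A matching lower bound.}
With two arms, a small constant learning rate gives regret $O(\log T)$ \cite{Baudry}. We now show that no schedule achieves this in reinforcement learning. The example is a stochastic version of the chain that Coquelin and Munos \cite{CM} used against tree search.

There are states $1,2,3$, every episode starts in state $1$, and $\gamma=1$. The actions are \emph{stop} and \emph{continue}. Stopping in state $h$ ends the episode with a Bernoulli$(\mu_h)$ reward. Continuing in state $h\le2$ leads to state $h+1$ with no reward. Continuing in state $3$ ends the episode with a Bernoulli$(\mu_4)$ reward. We take
\[
\mu_1=10^{-4},\qquad\mu_2=10^{-6},\qquad\mu_3=10^{-8},\qquad\mu_4=10^{-2}.
\]
Continuing is the unique optimal action in each state, so Theorem \ref{thm:time} applies.

\begin{theorem}\label{thm:lower}
Run \eqref{update} on this chain with $B_s=0$. There is an absolute constant $c>0$ such that the following hold.
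\begin{enumerate}
\item[(i)] For all large $T$, every schedule has $\Rg(T)\ge c\log T\log\log T$.
\item[(ii)] For all large $T$, every non-increasing schedule has $\Rg(T)\ge c(\log T)^2/\log\log\log T$.
\item[(iii)] Every schedule that does not depend on $T$ has $\limsup_{T\to\infty}\log\Rg(T)/\log T=1$.
\end{enumerate}
In (i) and (ii) the schedule may depend on $T$ and on the problem.
\end{theorem}

\begin{proof}
Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $T\ge16$. We will prove two bounds. The first is the cost of learning slowly:
\begin{equation}\label{slow}
\Rg(T)\ge c\sum_{t=1}^T\frac1{1+m_t}.
\end{equation}
The second is the cost of learning quickly. For an absolute constant $C_0$,
\begin{equation}\label{fast}
\Rg(T)\ge T\exp\Big(-C\,\frac{t\log m_t}{m_t}\Big)
\qquad\text{whenever }t\le T/2\text{ and }m_t\ge C_0\log\log T .
\end{equation}

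\emph{Step 1: the update.}
The weights change only in rewarded episodes. Fix a state and one of its actions, with probability $x$ and odds $y=x/(1-x)$. In a rewarded episode that visits the state, $y$ is multiplied by $e^{2\alpha(1-x)}$ if the action is taken, and by $e^{-2\alpha x}$ if it is not. For $v\in[0,1]$ we have $e^{2v}-1\le7v$ and $v/2\le1-e^{-2v}\le2v$. So in these two cases, respectively,
\begin{equation}\label{odds}
y\text{ rises by at most }7\alpha x,\qquad y\text{ falls by an amount in }[\alpha xy/2,\ 2\alpha xy].
\end{equation}
In particular, all odds are at most $1+7m_t$ in episode $t$. The probability of stopping in state $1$ is then at least $1/(2+7m_t)$, which proves \eqref{slow}.

\emph{Step 2: a trap.}
Let $x_h$ and $y_h$ be the probability and the odds of continuing in state $h$. Suppose that at time $t$ we have $y_1,y_2,y_3\le1/D$, where $D\ge C\log\log T$ with $C$ large. We claim that, with probability at least $1/2$, all three odds stay at most $\mu_3$ up to time $T$.

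Let $\sigma$ be the first time after $t$ at which one of them exceeds $\mu_3$, capped at $T+1$. Let $M_h$ be the sum of $\alpha_j$ over those episodes $t\le j<\sigma$ that visit state $h$. Thus $M_1\le T$.

Take $h\in\{1,2\}$. Before $\sigma$, the mean return $r$ from continuing in state $h$ is at most $\mu_{h+1}+\mu_3\le\mu_h/50$. By \eqref{odds}, the expected change in $y_h$ at a visit is at most $\alpha x_h^2(7r-\mu_h/2)\le0$. Hence
\[
\Prob(y_h(\sigma)>\mu_3)\le1/(D\mu_3).
\]
The expected rise in $\log(1/y_h)$ at a visit is $2\alpha x_h(1-x_h)(\mu_h-r)\ge\mu_h\alpha x_h$. Also $1/y_h(\sigma)\le1/y_h(t)+7M_h$, by \eqref{odds} for the action stop. Therefore
\[
\mu_h\,\E M_{h+1}\le\E\log\frac{y_h(t)}{y_h(\sigma)}\le\log(1+7\,\E M_h).
\]
Using this twice gives $\E M_3\le C\log\log T$. Finally, at a visit to state $3$, the quantity $1/y_3$ falls with probability at most $y_3$, and by at most $2\alpha/y_3$. Its expected total fall is at most $2\,\E M_3$, so
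\[
\Prob(y_3(\sigma)>\mu_3)\le\frac{2\,\E M_3}{D-1/\mu_3}.
\]
This proves the claim. If $t\le T/2$, the expected regret from such a position is therefore at least $cT$.

\emph{Step 3: steering into the trap.}
Fix $t$ as in \eqref{fast} and put $m=m_t$. We show that for an absolute constant $C_1$,
\begin{equation}\label{steer}
\Prob\big(y_h(t)\le C_1/m\text{ for }h=1,2,3\big)\ge\exp\Big(-C\,\frac{t\log m}{m}\Big).
\end{equation}
With Step 2 and $t\ge m$, this gives \eqref{fast} when $C_0$ is large. We build another law $\tilde\Prob$ for the first $t-1$ episodes, under which the event is likely, and we bound its relative entropy.

There are five stages. Each works on one state and has a \emph{target} action there. In order, they are
\[
(1,\text{continue}),\quad(2,\text{continue}),\quad(3,\text{stop}),\quad(2,\text{stop}),\quad(1,\text{stop}).
\]
Put $L_i=30^{i-5}m/3$. Stage $i$ consists of the episodes $j$ with $L_i/10\le m_j<3L_i$. The stages are consecutive, and the last ends with episode $t-1$. Stage $i$ has a deterministic centre $\xi_i\in[L_i,2L_i]$, chosen below. Its \emph{approach} consists of its episodes with $m_j<\xi_i$, and the remaining episodes form its \emph{departure}. Both are non-empty when $C_0$ is large.

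For a given stage, let $y$ be the odds of the non-target action at its state. Let $E$ be the event that an episode takes the target action at that state and is rewarded. The stage's \emph{ban} forbids rewarded episodes that take the non-target action at that state. The ban starts with the departure, and it lasts until a later stage starts work on the same state. While it lasts, $y$ cannot increase. From the list of stages, the event $E$ of the current stage is disjoint from every ban in force.

Before the first stage, episodes have their usual conditional law $P$. During stage $i$, episode $j$ is drawn under $\tilde\Prob$ from
\[
(1-\pi_j)\,P(\,\cdot\mid\text{no ban is broken})+\pi_j\,P(\,\cdot\mid E).
\]
Here $\pi_j=0$ in the departure, and in the approach
\[
\pi_j=20/\bar y_j,\qquad \bar y_j=20+\xi_i-m_j .
\]
If $y>1000$ at the end of an approach, we \emph{abort}: all bans are lifted and $P$ is used from then on. Unless we have aborted, each state before the current one has odds of stopping at most $1000$. Hence
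\begin{equation}\label{PE}
P(E)\ge c/(1+y).
\end{equation}

Consider an approach, conditional on any earlier history without an abort. In its first episode $m_j\le L_i/10+1$, so $y(j)\le1+7m_j\le\bar y_j$. By \eqref{odds} and the inequality $xy\ge y-1$,
\[
\tilde\E_j\,y(j+1)\le y(j)+7\alpha_j-\tfrac12\pi_j\alpha_j\,(y(j)-1).
\]
So $\tilde\E y(j)\le\bar y_j$ implies $\tilde\E y(j+1)\le\bar y_j-\frac52\alpha_j\le\bar y_{j+1}$. The bound $\tilde\E y(j)\le\bar y_j$ thus holds throughout, and $\tilde\E y\le20$ at the end. Each stage aborts with probability at most $1/50$.

In a departure, $y\le1000$ throughout. So \eqref{odds} and \eqref{PE} give $\tilde\E_j\,y(j+1)\le y(j)-c\alpha_jy(j)^2$. By Jensen's inequality, $v_j=\tilde\E y(j)$ obeys $v_{j+1}\le v_j-c\alpha_jv_j^2$, and hence $1/v_{j+1}\ge1/v_j+c\alpha_j$. This gives
\begin{equation}\label{depart}
\tilde\E\big[y(j)\,\mathbf 1\{\text{the ban of stage $i$ is in force}\}\big]\le\frac C{1+|m_j-\xi_i|}
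\end{equation}
up to the end of the stage, where the bound is at most $C/L_i\le C/m$. Afterwards $y$ does not increase while the ban lasts. So \eqref{depart} holds for all $j\le t$, with a larger $C$.

If we have not aborted, the bans of stages $3,4,5$ are in force at time $t$. All three have target stop. By \eqref{depart} and Markov's inequality, the event in \eqref{steer} has $\tilde\Prob$-probability at least $1/2$ when $C_1$ is large.

We next bound the relative entropy $\mathrm{KL}$ of $\tilde\Prob$ with respect to $\Prob$. Let $b_j$ be the $P$-probability that episode $j$ breaks a ban. It is at most $1/100$, and at most the sum of the odds $y$ belonging to the bans in force. The conditional relative entropy of episode $j$ is at most the $\chi^2$-divergence, which is at most $4b_j+2\pi_j^2/P(E)$. The first term is controlled by \eqref{depart}. By \eqref{PE}, in an approach the second has expectation at most $C(1+\bar y_j)/\bar y_j^2\le C/\bar y_j$. The chain rule now gives
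\[
\mathrm{KL}\le C\sum_{i=1}^5\sum_{j<t}\frac1{1+|m_j-\xi_i|}.
\]
The average of each summand over $\xi_i\in[L_i,2L_i]$ is at most $2\log(1+L_i)/L_i$. So, however irregular the schedule is, we can choose centres for which $\mathrm{KL}\le Ct(\log m)/m$. By the data processing inequality, an event of $\tilde\Prob$-probability at least $1/2$ has $\Prob$-probability at least $\frac14e^{-2\mathrm{KL}}$. This proves \eqref{steer}.

\emph{Step 4: combining the two bounds.}
For (i) and (ii) we may assume that $\Rg(T)\le(\log T)^2$. For large $T$, \eqref{slow} then gives $m_{\lfloor T/2\rfloor}\ge\sqrt T$, and \eqref{fast} gives
\begin{equation}\label{speed}
t\ge c\,\frac{m_t\log T}{\log m_t}\qquad\text{whenever }t\le T/2\text{ and }m_t\ge C_0\log\log T .
\end{equation}

(i) Let $t_k$ be the first $t$ with $m_t\ge2^k$. If $\log T\le2^k\le\sqrt T$, then \eqref{speed} gives $t_k-1\ge c\,2^k(\log T)/k$. Also $\sum_{k\ge0}2^{-k}\mathbf 1\{m_t<2^k\}\le4/(1+m_t)$. So by \eqref{slow}, with sums over this range of $k$,
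\[
\Rg(T)\ge c\sum_k2^{-k}(t_k-1)\ge c\log T\sum_k\frac1k\ge c\log T\log\log T .
\]

(ii) Let $t'$ be the first $t$ with $m_t\ge C_0\log\log T$. For $t\ge t'$, monotonicity and \eqref{speed} give
\[
\alpha_t\le\frac{m_{t'}}{t'-1}\le a:=\frac{C\log\log\log T}{\log T}.
\]
Then \eqref{slow} gives
\[
\Rg(T)\ge\frac ca\sum_{t=t'}^T\frac{\alpha_t}{1+m_t}\ge\frac ca\log\frac{1+m_{T+1}}{1+m_{t'}}\ge\frac{c\log T}a .
\]

(iii) Suppose that $\Rg(T)\le T^{1-\epsilon}$ for some $\epsilon>0$ and all large $T$. By \eqref{slow}, $m_t\ge ct^\epsilon$ for all large $t$. So for large $T$ we can apply \eqref{fast} with $t=\lceil\sqrt{\log T}\rceil$. This gives $\Rg(T)\ge Te^{-C\sqrt{\log T}}$, a contradiction.
\end{proof}

\noindent Part (iii) covers every fixed constant rate in $(0,1]$, every polynomially decaying schedule, and the schedule $\alpha_t\sim1/\log t$ that \cite{W20} proposed for bandits.

\noindent\hrulefill

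\head{Discussion on learning rates.}
In a two-armed bandit, an optimal arm whose probability has fallen to $x$ recovers in roughly $1/x$ rounds. A small chance of such a fall is affordable. In a decision process, recovery needs about $1/x$ \emph{visits}, and the mistake itself makes the state look poor to the states before it. Step 2 above shows that each of these states takes a logarithm of the learning passed on to the next. A modest mistake can then outlast the horizon, so its probability has to be about $1/T$. This is why the learning rate should be small while the policy is undecided and large afterwards.

Time and state are not interchangeable ways of arranging this. Under \eqref{staterate}, a discarded action slows down again if it starts to return. A schedule cannot react in this way, and Theorems \ref{thm:state}--\ref{thm:lower} show that the price is a factor of $\log\log T$.

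The results are about growth in $T$ on a fixed problem. The constant $K_0$ in Theorem \ref{thm:state} and the threshold for $T$ in Theorem \ref{thm:time} come from the o.d.e., and we have not bounded them. They can be very large. If only one of $N^H$ action sequences is rewarded and $B_s=0$, nothing moves until uniform play finds it. Even with exact gradients and exploring starts, soft-max can need exponential time \cite{Li}. We also leave open whether Theorem \ref{thm:time} holds when optimal actions are tied, and whether Theorem \ref{thm:lower} holds for every baseline.

\begin{thebibliography}{99}\small

\bibitem{AKLM} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.

\bibitem{Baudry} D.~Baudry, E.~Johnson, S.~Vary, C.~Pike-Burke and P.~Rebeschini. Does stochastic gradient really succeed for bandits? \emph{NeurIPS}, 2025.

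\bibitem{BK} L.~Besson and E.~Kaufmann. What doubling tricks can and can't do for multi-armed bandits. Preprint, 2018.

\bibitem{Borkar} V.~Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.

\bibitem{CM} P.-A.~Coquelin and R.~Munos. Bandit algorithms for tree search. \emph{UAI}, 2007.

\bibitem{DWZ} C.~Dann, C.-Y.~Wei and J.~Zimmert. Best of both worlds policy optimization. \emph{ICML}, 2023.

\bibitem{DW20} D.~Denisov and N.~Walton. Regret analysis of a Markov policy gradient algorithm for multi-arm bandits. arXiv:2007.10229, 2020.

\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem{L26a} T.~Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

\bibitem{L26b} T.~Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

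\bibitem{Li} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. Softmax policy gradient methods can take exponential time to converge. \emph{Mathematical Programming}, 201, 2023.

\bibitem{Mei20} J.~Mei, C.~Xiao, C.~Szepesv\'ari and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.

\bibitem{Mei24} J.~Mei et al. Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates. \emph{NeurIPS}, 2024.

\bibitem{Rob} S.~Robertson et al. REINFORCE converges to optimal policies with any learning rate. \emph{NeurIPS}, 2025.

\bibitem{SJ} M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019.

\bibitem{W20} N.~Walton. A short note on soft-max and policy gradients in bandits problems. arXiv:2007.10297, 2020.

\bibitem{Williams} R.~Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.

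\bibitem{Zhang} J.~Zhang, J.~Kim, B.~O'Donoghue and S.~Boyd. Sample efficient reinforcement learning with REINFORCE. \emph{AAAI}, 2021. arXiv:2010.11364.

\end{thebibliography}
\end{document}
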